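# The Statistical and Computational Limits of Sparse Reinforcement Learning without Linear Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for sparse reinforcement learning usually assume that the whole transition kernel is sparse in the features. We determine what is achievable when only the optimal value function is $s$-sparse and the uniform policy has restricted eigenvalue $\sigma$ in each period. With $A$ actions, horizon $H$, $N$ episodes and a large number $d$ of features, the minimax regret is $\Gamma^{o(1)}\min\{N,\Gamma^{1/3}N^{2/3}\}$ over a wide range of parameters, where
$$\Gamma=\exp\sqrt{2H\ln A\,\ln(s/\sigma)} .$$
The cost of the horizon is thus subexponential, and the constant $2$ is sharp. We then show that this cost cannot be attained efficiently. For every even $p$, an algorithm running in time $d^{O(p)}\mathrm{poly}(A,H,N)$ replaces $\Gamma$ by $(64s/\sigma)^{2p}(2A)^{2H/p}$. If sparse parities are hard to learn with noise, no polynomial-time algorithm replaces it by $2^{o(H)}$. Sparse reinforcement learning therefore has a superpolynomial statistical–computational gap even when its features are well conditioned.

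## 1 INTRODUCTION

Reinforcement learning (RL) in a large state space depends on features that predict long-run reward. Since the right features are rarely known, it is attractive to list a very large number $d$ of candidates and let the learner select the $s\ll d$ that matter.

The standard model for this task is the sparse linear Markov decision process (SMDP), in which the transition kernel is linear in $s$ of the features. Hao et al. (2021) obtained regret logarithmic in $d$, given a policy that collects well-conditioned data. Kim, Iyengar and Zeevi (2024) proposed to dispense with that oracle and to measure difficulty by the restricted eigenvalue of the *uniform* policy.

The SMDP assumption makes the Bellman backup of every function sparse. Feature selection is usually motivated by a much weaker belief: a few features predict the *optimal value*, while the rest of the system evolves in an arbitrary way. In supervised learning, a sparse target and a restricted eigenvalue are all that the Lasso needs to be efficient and nearly optimal. We ask what these two assumptions give in RL.

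We prove the following.

**(a)** They suffice for regret that is logarithmic in $d$ and subexponential in $H$ (Theorem 5.4). The estimator alternates sparse regression with importance weighting over blocks of linearly growing length.

**(b)** A lower bound for all online algorithms matches this regret, including the leading constant in the exponent (Theorem 3.4 and Corollary 5.5). For fixed $A,s,\sigma$, sparsity of the value function helps up to a horizon of order $\ln^2 d$. Beyond it, $\Omega(d)$ episodes are needed.

**(c)** A calibrated value iteration trades computation for data (Theorem 5.4). In time $d^{O(p)}$, its error grows by a factor of only $(2A)^{1/p}$ per period.

**(d)** Under a standard hardness assumption, every polynomial-time algorithm has a cost exponential in $H$ (Theorem 3.6). For every $c$, there is a class that is learnable from $d^{o(1)}$ episodes and not learnable in time $d^c$.

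## 2 RELATED WORK

Sparse RL with linear transitions was studied by Hao et al. (2021), Kim et al. (2024) and Golowich et al. (2024). The last work gives a polynomial-time algorithm with no eigenvalue condition. We take the uniform-policy condition from Kim et al. (2024), and also the pattern of an imputation estimator followed by a correction. We use none of their regret bounds. Ghavamzadeh et al. (2011) treat sparse value functions in on-policy evaluation. The rate $N^{2/3}$, and the costly informative action that forces it, appear in the sparse bandit work of Hao et al. (2020).

When only $Q^\star$ is realizable, combination locks give exponential lower bounds for general classes (Krishnamurthy et al., 2016). For linear classes, Weisz et al. (2021, 2022) proved lower bounds with geometrically shrinking rewards, including $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ with polynomially many actions. Wang et al. (2021) exhibited geometric error amplification in offline data with well-conditioned features. Our lower bounds borrow the locks and the shrinking rewards. Xie and Jiang (2021), Jia et al. (2024) and Li (2026) study realizability under density-ratio coverage, which an eigenvalue condition does not provide.

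The closest work is that of Kane et al. (2022, 2023). They derive computational hardness for deterministic MDPs with linear optimal values from satisfiability. The second paper also gives an $\exp(\tilde O(\sqrt H))$ algorithm for that setting, and the idea of cutting the horizon into segments comes from there. Those results concern dense models with no conditioning assumption. Here transitions are stochastic, the sample size is logarithmic in $d$, and hardness appears at $H=O(\ln d)$.

Our efficient estimator uses defensive forecasting (Vovk et al., 2005) to enforce a form of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). It propagates errors in $L_p$, as in Munos (2007). Van der Laan and Kallus (2025) calibrate value estimates for a different purpose, namely to control calibration error.

## 3 VALUE-SPARSE MARKOV DECISION PROCESS

This section defines the model and states its statistical and computational lower bounds.

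### 3.1 Problem Formulation

An episodic MDP has a countable state space, an action set $\mathcal A$ of size $A\ge2$, and a horizon $H$. The initial law and the transition kernel are unknown. The reward $r(x,a)\in[0,1]$ and the features $\phi(x,a)\in[-1,1]^d$ are known. A state may record the current period.

Let $Q_h^\star$ and $V_h^\star$ be the optimal value functions, with $V_{H+1}^\star=0$. An algorithm that follows policy $\pi^{(\tau)}$ in episode $\tau$ has regret
$$\mathrm R(N)=\sum_{\tau=1}^N\big[V_1^\star(x_1^{(\tau)})-V_1^{\pi^{(\tau)}}(x_1^{(\tau)})\big].$$
By telescoping, its expectation equals the expected sum of the gaps $V_h^\star(x_h)-Q_h^\star(x_h,a_h)$ over all steps played.

**Definition 3.1 (Value sparsity).** The MDP is *$s$-value-sparse* if for each $h\in[H]$ there is $w_h^\star\in\mathbb R^d$ with at most $s$ nonzero entries such that
$$Q_h^\star(x,a)=r(x,a)+\phi(x,a)^\top w_h^\star$$
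for every action $a$ and every state $x$ reachable in period $h$.

Every SMDP is value-sparse. The definition places no other restriction on the kernel.

**Definition 3.2 (Restricted minimum eigenvalue).** For a positive semidefinite matrix $M$,
$$\sigma_{\min}(M,s):=\min\Big\{\frac{v^\top Mv}{\|v_I\|_2^2}:\ v\ne0,\ |I|\le s,\ \|v_{I^c}\|_1\le3\|v_I\|_1\Big\}.$$

Let $\mathbb E^U$ denote expectation under uniformly random actions, and let $\Sigma_h^U:=\mathbb E^U[\phi(x_h,a_h)\phi(x_h,a_h)^\top]$. The class $\mathcal M=\mathcal M(d,s,\sigma,A,H)$ consists of all $s$-value-sparse MDPs with $\sigma_{\min}(\Sigma_h^U,s)\ge\sigma$ for every $h$. Kim et al. (2024) impose the eigenvalue condition on the average of the $\Sigma_h^U$. The per-period condition is stronger, and the two agree when the initial law is stationary for the uniform policy.

The learner knows $s$ and $\sigma$. We write
$$\mathrm R^\star(N):=\inf_{\text{algorithms}}\ \sup_{\mathcal M}\ \mathbb E\,\mathrm R(N),\qquad \kappa:=\frac{4s}\sigma\ge4,\qquad\Gamma(H,K):=\exp\sqrt{2H\ln A\ln K}.$$

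**Proposition 3.3 (Norm comparison).** If $\|v_{I^c}\|_1\le\|v_I\|_1$ for some $|I|\le s$, then
$$\|v\|_1^2\le\kappa\,v^\top\Sigma_h^Uv.\tag{1}$$
In particular, (1) holds for all $2s$-sparse $v$, and $\|w_h^\star\|_1\le\sqrt\kappa H$.

### 3.2 A Regret Lower Bound

**Theorem 3.4 (Regret lower bound).** Let $s\ge2$, $\sigma\le1/128$, $N\ge16$ and $d\ge sAN$. Put $K:=(s-1)/(32\sigma)$, so that $K\ge\kappa/256$. Suppose that $H':=H-\lceil\log_AN\rceil-3\ge0$. Then
$$\mathrm R^\star(N)\ge\frac1{128}\min\Big\{N,\ \Big(\frac{\Gamma(H',K)}{AKH}\Big)^{1/3}N^{2/3}\Big\}.$$

The hard instances satisfy $\Sigma_h^U\succeq\sigma I_d$, and one set of $s$ features serves all periods.

Fix $A,s,\sigma$. Taking $N=\lfloor d/(sA)\rfloor$ shows that regret stays linear for $\Omega(d)$ episodes once $H\ge(1+o(1))\ln^2d/(2\ln A\ln K)$. Taking $N=\lceil A^{H/2}\rceil$ rules out any bound of the form $2^{o(H)}\mathrm{polylog}(d)\sqrt N$, even with two actions.

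### 3.3 A Computational Lower Bound

A *noisy $k$-parity* is specified by an unknown set $S\subset[n]$ of size $k$. A sample is a uniform $z\in\{\pm1\}^n$ together with the label $\prod_{\alpha\in S}z_\alpha$, flipped with probability $1/4$.

**Assumption 3.5 (Hardness of sparse parity).** For every $c>0$ there is a $k$ such that no randomized algorithm running in time $O(n^c)$ recovers every noisy $k$-parity with probability at least $1/2$.

The best known algorithms take time $n^{\Omega(k)}$ (Valiant, 2015). See Feldman et al. (2009) for the role of this problem in learning theory.

**Theorem 3.6 (Computational lower bound).** Under Assumption 3.5, for every $c>0$ there are positive constants $A,s,\sigma,\epsilon,C$ for which the following holds with $H=2\lceil C\ln d\rceil+2$. No randomized algorithm, for all large $d$, plays some number $N=N(d)\ge1$ of episodes in total time $d^c$ and has expected regret at most $\epsilon N$ on every instance in $\mathcal M$.

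By Theorem 5.4 below, $N=\exp(O(\sqrt{\ln d}))$ episodes suffice for regret $\epsilon N$ on the same class.

Since $2^{o(H)}=d^{o(1)}$ at this horizon, the theorem has the following consequence for any $c,\beta>0$. No algorithm has both running time $O((dHN)^c)$ and regret $d^c\,2^{o(H)}N^{1-\beta}$ for every fixed $A,s,\sigma$.

The proof builds a game whose optimal value is a sum of terms, each depending on two indices of the parity. Correct play is enforced by the value of the next round, which is *smaller* by a constant factor. A reward proportional to the full parity covers the shortfall. Until the stakes become negligible, this reward is the only feedback about the secret.

## 4 PROPOSED METHOD

We give two estimators of $w_1^\star,\dots,w_H^\star$, both computed from uniformly random episodes. The first attains the sharp rate, and the second controls running time. We write $\widehat{\mathbb E}$ for a sample average and $\Pi_{[0,H]}$ for clipping to $[0,H]$. The policy $\pi_w$ is greedy for $r+\phi^\top w$, with a fixed rule for ties.

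### 4.1 Block-Weighted Estimator

By (1), one regression can multiply a uniform error by about $\sqrt\kappa$. Importance weighting (Kearns et al., 1999) skips $k$ regressions, but multiplies the variance by $A^k$. After $j$ regressions the error has already grown by about $\kappa^{j/2}$, so a variance factor of $\kappa^j$ costs little more.

We therefore split the periods into blocks $j=0,\dots,J-1$, counted *backward* from $H$. Block $j$ has $1+\lfloor j\log_A(9\kappa)\rfloor$ periods, and the last block is truncated at period $1$.

Let $\mathcal W$ be the set of $s$-sparse vectors with entries in $(sN)^{-1}\mathbb Z$ and $\ell_1$-norm at most $\sqrt\kappa H$. Define the $[0,1]$-valued test functions
$$\mathcal G:=\big\{(\phi^\top v)_+/\|v\|_1:\ v\in\mathcal W-\mathcal W,\ v\ne0\big\}.$$
For $n\le N$ episodes and confidence level $\delta$, put
$$\iota:=\ln\frac{6H|\mathcal W|^{H+2}}\delta,\qquad e_j:=25\kappa H(9\kappa)^{j/2}\sqrt{\iota/n}.$$

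Let $h$ lie in block $j$, and let $m$ be the first period after that block. Define the weighted return
$$Y_h(w_{h+1},\dots,w_m):=\prod_{i=h+1}^{m-1}\big(A\,\mathbb I\{a_i=\pi_{w_i}(x_i)\}\big)\cdot\Big(\sum_{i=h+1}^{m-1}r(x_i,a_i)+V_{w_m}(x_m)\Big).$$
Here $V_w:=\Pi_{[0,H]}\max_a(r+\phi^\top w)$, and the last term is omitted if $m=H+1$.

For $h=H,\dots,1$, with $g$ and $\phi$ evaluated at $(x_h,a_h)$, compute
$$\widehat T_h(g):=\max_{w_{h+1},\dots,w_{m-1}\in\mathcal W}\widehat{\mathbb E}\big[g\,Y_h(w_{h+1},\dots,w_{m-1},\widehat w_m)\big].$$
Let $\widehat w_h$ minimize, over $w\in\mathcal W$,
$$L_h(w):=\max_{g\in\mathcal G}\Big\{\big|\widehat T_h(g)-\widehat{\mathbb E}[g\,\phi^\top w]\big|-e_j\widehat{\mathbb E}g\Big\}.\tag2$$
All periods use the same $n$ episodes. The maximum in $\widehat T_h$ lets the data choose the policy inside the block, so estimation errors within a block do not compound.

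### 4.2 Calibrated Estimator

Under the uniform policy, a maximum over actions multiplies an $L_p$ error by at most $A^{1/p}$. We need a regression step that does not expand $L_p$ error. Linear projection fails to do this for $p>2$, so we add a nonlinear correction to it.

Fix an even $p\ge2$ and an accuracy $\eta\in(0,1]$. Put
$$\iota':=\ln\frac{5d^2H}\delta,\qquad D:=72p^3(16\kappa)^{2p}(2A)^{2H/p}H^2\iota',\qquad n:=\lceil D/\eta^2\rceil,$$
$$\varepsilon_h:=\frac\eta{8\kappa}(2A)^{-h/p},\qquad\omega_h:=8\kappa\varepsilon_h.$$
Start from $\widehat Q_{H+1}=0$. For $h=H,\dots,1$, use the label $Y:=\max_a\widehat Q_{h+1}(x_{h+1},a)$ in the two steps below. Each step uses $n$ fresh episodes.

*Imputation.* Compute the Dantzig selector (Candès and Tao, 2007)
$$\widehat w_h\in\arg\min\big\{\|w\|_1:\ \|\widehat{\mathbb E}[\phi\,(Y-\phi^\top w)]\|_\infty\le2\varepsilon_h\big\}.\tag3$$

*Correction.* Let $\tilde\phi:=(\phi,-\phi)$. For each tuple $\mathbf j\in[2d]^{p-1}$ define
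$$P_{\mathbf j}(t;x,a):=\prod_{l=1}^{p-1}\big(t-\tilde\phi_{j_l}(x,a)\big).$$
Process the episodes $i=1,\dots,n$ in order, keeping a distribution $\mu_i$ on tuples. Since $p-1$ is odd, the polynomial $\sum_{\mathbf j}\mu_i(\mathbf j)P_{\mathbf j}(t;x,a)$ is nonpositive at $t=-1$ and nonnegative at $t=1$. Bisection finds $t_i(x,a)\in[-1,1]$ at which its absolute value is at most $n^{-1/2}$. Predict
$$q_i(x,a):=\phi(x,a)^\top\widehat w_h+\omega_h t_i(x,a).$$
Give tuple $\mathbf j$ the gain $P_{\mathbf j}(t_i)\,(q_i-Y)$, evaluated on episode $i$. Update $\mu_i$ by exponential weights as in Lemma A.2, with $B:=3\cdot2^{p-1}H$. Finally set
$$\widehat Q_h:=\Pi_{[0,H]}\Big(r+\frac1n\sum_{i=1}^nq_i\Big).$$

### 4.3 Proposed Algorithm

> **Algorithm 1.** Input: $N,s,\sigma$ and a choice of estimator. Set $\delta=1/N$.
>
> 1. For the block-weighted estimator, set $n=\lceil(\kappa^4H^2\iota\,\Gamma(H,9\kappa)N^2)^{1/3}\rceil$. For the calibrated estimator, set $\eta=\min\{1,(HD/N)^{1/3}\}$.
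> 2. Play uniformly until the estimator has its data or the $N$ episodes end.
> 3. Compute $\widehat w_1,\dots,\widehat w_H$. In all remaining episodes, play $\pi_{\widehat w_h}$ in period $h$.

The block-weighted estimator requires exhaustive search. The calibrated estimator solves $H$ linear programs and performs $O(AHn^2)$ bisections, each on a mixture of $(2d)^{p-1}$ polynomials. With it, Algorithm 1 uses $(2d)^p\,\mathrm{poly}(p,d,A,H,N)$ arithmetic operations.

## 5 REGRET ANALYSIS

### 5.1 Analysis for Tail Inequalities

We first reduce regret to estimation error.

**Lemma 5.1 (Regret decomposition).** Suppose Algorithm 1 explores for $N_1$ episodes, and $\max_h\|\widehat w_h-w_h^\star\|_1\le e$ with probability at least $1-1/N$. Then $\mathbb E\,\mathrm R(N)\le HN_1+2HNe+H$.

**Theorem 5.2 (Tail inequality, block-weighted estimator).** We have
$$e_J\le225\kappa^2H\sqrt{\Gamma(H,9\kappa)\,\iota/n}.$$
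If $e_J\le H$, then $\max_h\|\widehat w_h-w_h^\star\|_1\le e_J$ with probability at least $1-\delta$.

The block lengths are essentially an arithmetic progression, so $H\approx\frac12J^2\log_A(9\kappa)$. This is the source of the constant $2$ in $\Gamma$.

**Theorem 5.3 (Tail inequality, calibrated estimator).** The calibrated estimator uses $2H\lceil D/\eta^2\rceil$ episodes. With probability at least $1-\delta$, it satisfies $\max_h\|\widehat w_h-w_h^\star\|_1\le\eta$.

The key point is that the $(p-1)$-st power of the unknown prediction error is, up to scale, a convex combination of the polynomials $P_{\mathbf j}$. The correction leaves the residual with little positive correlation with any of them.

### 5.2 A Regret Bound of Algorithm 1

**Theorem 5.4 (Regret upper bounds).** There is an absolute constant $C$ such that the following hold on every instance in $\mathcal M$. With the block-weighted estimator,
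$$\mathbb E\,\mathrm R(N)\le CH^2\kappa^{5/3}\big[\Gamma(H,9\kappa)\ln(dHN\kappa)\big]^{1/3}N^{2/3}.\tag4$$
With the calibrated estimator of order $p$,
$$\mathbb E\,\mathrm R(N)\le CH^2p\,\big[(16\kappa)^{2p}(2A)^{2H/p}\ln(5dHN)\big]^{1/3}N^{2/3}.\tag5$$

Theorem 3.4, (4) and the trivial bound $HN$ together identify the minimax regret.

**Corollary 5.5 (Sharp exponent).** Let $\Gamma:=\Gamma(H,s/\sigma)$. Consider any sequence of parameters that satisfies the hypotheses of Theorem 3.4, with
$$s/\sigma\to\infty,\qquad\log_AN=o(H),\qquad\ln(AH\kappa\ln d)=o(\ln\Gamma).$$
Then
$$\mathrm R^\star(N)=\Gamma^{o(1)}\min\{N,\ \Gamma^{1/3}N^{2/3}\}.$$

For fixed $A,s,\sigma$, bound (5) achieves a horizon cost of $2^{\gamma H}$ in polynomial time for any $\gamma>0$. The degree of the polynomial grows as $\gamma$ shrinks, and Theorem 3.6 shows that it must. Taking $p$ of order $\sqrt H$ gives the cost $2^{O(\sqrt H)}$ in time $d^{O(\sqrt H)}\mathrm{poly}(N)$.

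Two questions remain open. We do not know the optimal relation between $\gamma$ and the degree. Also, the constant $A$ in Theorem 3.6 grows with $c$, and we have not proved computational hardness with two actions.

## A TECHNICAL LEMMAS

The first two lemmas are standard (Cesa-Bianchi and Lugosi, 2006, Appendix A and Theorem 2.2).

**Lemma A.1 (Concentration).** Let $u>0$.

(i) If adapted variables $X_1,\dots,X_n$ lie in an interval of length $b$, then $\frac1n\sum_i(X_i-\mathbb E[X_i\mid\text{past}])\le b\sqrt{u/(2n)}$ with probability at least $1-e^{-u}$.

(ii) If they are i.i.d. in $[0,b]$ with second moment at most $\nu$, then $|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{2\nu u/n}+2bu/(3n)$ with probability at least $1-2e^{-u}$.

**Lemma A.2 (Exponential weights).** Let $M$ experts receive gains in $[-B,B]$ for $n$ rounds. Weight each expert proportionally to the exponential of $B^{-1}\sqrt{2\ln M/n}$ times its past gain. For every gain sequence, each expert's total gain exceeds that of the weighted mixture by at most $B\sqrt{2n\ln M}$.

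The next lemma drives the computational lower bound. Let $\lambda(1)=1$, $\lambda(-1)=\frac12$ and $\lambda(0)=0$. For $k\ge3$ and $u\in\{0,\pm1\}^k$, put
$$\Lambda(u):=\sum_{i<j}\lambda(u_i)\lambda(u_j),\qquad G(u):=\Lambda(u)-\frac16\prod_{i=1}^ku_i,\qquad\gamma:=\frac1{3k^2}.$$

**Lemma A.3 (A parity term creates slack).** If $y,u\in\{0,\pm1\}^k$ agree in exactly $m$ coordinates, then
$$G(y)-G(u)\le(1-\gamma)\Big[\binom k2-\binom m2\Big].$$

*Proof.* Assume $y\ne u$. Let $P=\binom k2-\binom m2$ be the number of pairs that contain a coordinate of disagreement. Only these pairs contribute to $\Lambda(y)-\Lambda(u)$, and each contributes at most $1$. There are three cases.

- Some $y_i\ne1$. One of the $P$ pairs contains $i$, and it contributes at most $\frac12$. The product terms contribute at most $\frac13$.
- $y=\mathbf 1$ and some $u_i=0$. The product terms contribute $-\frac16$.
- $y=\mathbf 1$ and no $u_i$ is zero. Each pair contributes at most $\frac34$, and the product terms contribute at most $0$.

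In each case $G(y)-G(u)\le P-\frac16$. This is at most $(1-\gamma)P$, because $P\le k^2/2$. ∎

## B MISSING PROOFS

### B.1 Proof of Proposition 3.3

We have $\|v\|_1^2\le4\|v_I\|_1^2\le4s\|v_I\|_2^2\le\kappa\,v^\top\Sigma_h^Uv$. For a $2s$-sparse vector, let $I$ index its $s$ largest entries in absolute value. The last claim follows from $0\le\phi^\top w_h^\star\le H$. ∎

### B.2 Proof of Theorem 3.4

**Parameters.** Write $a=\ln A$, $b=\ln K$ and $\rho=K^{-1/2}\le\frac12$. Let $k_1:=\lceil\log_AN\rceil$ and
$$J:=1+\max\Big\{0,\Big\lfloor\sqrt{2H'a/b}-\tfrac12-\tfrac ab\Big\rfloor\Big\},\qquad k_j:=\min\{k_1,\lceil(J+1-j)b/a\rceil\}\quad(2\le j\le J+1).$$
Note that $k_{J+1}=0$. If $J\ge2$, then
$$\sum_{j=2}^Jk_j\le\frac b{2a}J(J-1)+J-1\le\frac b{2a}\Big(J-\frac12+\frac ab\Big)^2\le H'.$$
Also $J\le H$ and $K^J\ge\Gamma(H',K)/(AK)$. Set
$$\epsilon:=\tfrac1{32}\min\{1,(K^J/(JN))^{1/3}\},\qquad T_j:=\epsilon\rho^{j-1}.$$
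It suffices to show that $\mathrm R^\star(N)\ge\epsilon N/4$.

**Instances.** The secret is a word $\theta\in\Theta:=\mathcal A^{k_1}$. At the start of an episode, draw independent uniform signs $\xi_\vartheta$ and $u_{\vartheta,i}$ for all $\vartheta\in\Theta$ and $i\in[s-1]$. The state contains these signs, the period, the past actions and one bit.

In period $1$, one fixed action sets $I=0$, all other actions set $I=1$, and the reward is $1-I$. In later periods the reward is the current bit.

After period $1$ come stages $j=1,\dots,J$, of lengths $k_j$. Stage $j$ is *passed* if its actions spell the first $k_j$ letters of $\theta$. The remaining periods up to $H-1$ form stage $J+1$, which is nonempty and always passed.

Each new bit is a fair coin, except after the last action of a passed stage $j$. There its mean is
$$\tfrac12+m_jI_j(1+\xi_\theta).$$
Here $I_1=1$ and $I_j=I$ for $j\ge2$. The weights are $m_j=(1-\rho)T_j$ for $j\le J$ and $m_{J+1}=T_{J+1}$, so $\sum_{i\ge j}m_i=T_j$. We also use a null instance in which all bits are fair.

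**Values.** Consider a state–action pair in stage $j$. Let $o_\vartheta$ indicate that the actions of this stage, including the current one, agree with $\vartheta$. Count period $1$ with stage $1$, and put $o_\vartheta=1$ in period $1$ and in stage $J+1$. Define
$$c_\vartheta:=(1-\rho)I_jo_\vartheta+\rho I\in[0,1],$$
and put $c_\vartheta=I$ in period $H$. All bonuses are nonnegative, so spelling $\theta$ is optimal in every stage. Hence, for $h<H$,
$$Q_h^\star-r=\frac{H-h}2+T_j(1+\xi_\theta)c_\theta.\tag6$$
Also $Q_H^\star=r$. In the null instance the second term of (6) is absent.

**Features.** Let $\bar u_\vartheta$ be the average of $u_{\vartheta,i}$ over $i$. Let $\bar c_h$ be the mean of $c_\vartheta$ in period $h$ under the uniform policy, which depends on neither $\vartheta$ nor $\theta$. Use the constant feature $1$ and
$$\phi_{\vartheta,i}:=\tfrac14\big[(1+\xi_\vartheta)c_\vartheta-\bar c_h\big]+\sqrt{2\sigma}\,(u_{\vartheta,i}-\bar u_\vartheta)\in[-1,1].$$
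These are at most $sAN$ features. Pad them to $d$ with further independent signs stored in the state. By (6), $Q_h^\star-r$ is a linear combination of $1$ and $\sum_i\phi_{\theta,i}$. Every instance is therefore $s$-value-sparse.

Under the uniform policy, the actions are independent of the signs. Condition on an action sequence with $I=1$, an event of probability at least $\frac12$. The groups of features indexed by $\vartheta$ are then independent, with covariance matrices
$$\frac{c_\vartheta^2}{16}\mathbf 1\mathbf 1^\top+2\sigma\Big(I_{s-1}-\frac{\mathbf 1\mathbf 1^\top}{s-1}\Big)\succeq2\sigma I_{s-1}.$$
The inequality uses $c_\vartheta^2\ge\rho^2=32\sigma/(s-1)$. All nonconstant features have unconditional mean zero. The law of total covariance now gives $\Sigma_h^U\succeq\sigma I_d$.

**Information.** Fix an algorithm. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its interaction with the null instance and with instance $\theta$. Let $N_I$ count the episodes with $I=1$. The expected regret on the null instance is $\mathbb E_0N_I$, so we may assume that $\mathbb E_0N_I\le\epsilon N$.

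For $0\le\beta\le\frac14$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\beta))\le4\beta^2$. The bonus of stage $j$ is at most $2T_j$. Any action sequence passes stage $j$ for exactly a fraction $A^{-k_j}$ of the secrets. For $j\ge2$, the choice of $k_j$ gives $T_j^2A^{-k_j}\le T_j^2/N+\epsilon^2K^{-J}$. By the chain rule,
$$\begin{aligned}\frac1{|\Theta|}\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)&\le16NT_1^2A^{-k_1}+16\,\mathbb E_0N_I\sum_{j=2}^{J+1}T_j^2A^{-k_j}\\&\le16\epsilon^2\Big(\frac43+\epsilon NJK^{-J}\Big)\le\frac1{32}.\end{aligned}$$

Let $F_\theta$ be the fraction of episodes whose actions in stage $1$ spell $\theta$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_\theta F_\theta$ over $\theta$ is at most $A^{-k_1}+\frac18\le\frac3{16}$.

By (6), the first wrong letter in stage $1$ has gap $m_1(1+\xi_\theta)$. The factor $1+\xi_\theta$ has mean $1$ and is at most $2$. The expected regret on instance $\theta$ is thus at least $m_1N(1-2\mathbb E_\theta F_\theta)$. Its average over $\theta$ is at least $\frac\epsilon2\cdot\frac58N\ge\epsilon N/4$. ∎

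### B.3 Proof of Theorem 3.6

Choose $k$ from Assumption 3.5 for the exponent $2c+5$. Exhaustive search shows that $k\ge3$. With $\gamma$ as in Lemma A.3, set
$$A=6^k,\quad s=1+\binom k2,\quad\sigma=\frac{9^{-k}}{144^2},\quad\epsilon=\frac1{50k^2},\quad C=\frac{c+2}\gamma,\quad d=1+\binom k2n^2.$$
Let $L=\lceil C\ln d\rceil$ and $m_\ell=(1-\gamma)^{\ell-1}/k^2$. Throughout, $n$ is large.

**Instances.** The secret is $\theta\in[n]^k$. For a $k\times n$ array $u$ with entries $u_i(\alpha)$, write $u(\theta):=(u_1(\theta_1),\dots,u_k(\theta_k))$. An action is a pair $(b,y)\in\{\pm1\}^k\times\{0,\pm1\}^k$.

An episode has $L+1$ rounds of two periods each, and the state records the period. Round $\ell$ starts with a binary array $v$, which is all ones in round $1$.

1. *Guess.* The state shows $v$ and a fresh uniform sign array $z$. The reward is $0$. The component $b$ of the action defines $u_i(\alpha):=v_i(\alpha)z_i(\alpha)b_i$. A bit $X$ is then drawn with mean
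$$\tfrac12+\tfrac13m_\ell\prod_iu_i(\theta_i)\quad(\ell\le L),\qquad\qquad\tfrac12+2m_\ell\Lambda(u(\theta))\quad(\ell=L+1).$$
2. *Report.* The state shows $u$ and $X$. The reward is $X/2+m_\ell(G(y)+1)$ if $\ell\le L$, and $X/2$ if $\ell=L+1$. The component $y$ of the action defines the next array $v_i'(\alpha):=\mathbb I\{u_i(\alpha)=y_i\}$.

The reward function takes values in $[0,1]$ and does not depend on $\theta$.

**Values.** We claim that in the guess period of round $\ell$,
$$Q^\star=c_\ell+m_\ell\Lambda(u(\theta))\tag7$$
for a constant $c_\ell$. This is immediate for $\ell=L+1$.

Whenever (7) holds, the guess $b=z(\theta)$ is optimal. It gives $V^\star=c_\ell+m_\ell\sum_{i<j}v_i(\theta_i)v_j(\theta_j)$. So if (7) holds for round $\ell+1$, the report period of round $\ell$ has
$$Q^\star=r+c_{\ell+1}+(1-\gamma)m_\ell\sum_{i<j}v_i'(\theta_i)v_j'(\theta_j).\tag8$$
The sum in (8) equals $\binom m2$, where $m$ counts the agreements between $y$ and $u(\theta)$. By Lemma A.3, the truthful report $y=u(\theta)$ is optimal. The value of the report state is then $X/2+m_\ell G(u(\theta))$ plus a constant. Taking the expectation over $X$ cancels the product term of $G$. This proves (7) for round $\ell$.

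**Features.** Use the constant $1$ and one feature for each $i<j$ and $\alpha,\beta\in[n]$. That feature is $\lambda(u_i(\alpha))\lambda(u_j(\beta))$ in a guess period and $v_i'(\alpha)v_j'(\beta)$ in a report period. Center it by its mean under the uniform policy. This mean is $\frac9{16}$ in the first guess period, $\frac1{16}$ in later guess periods, and $\frac19$ in report periods. By (7), (8) and $Q_H^\star=r$, the MDP is $s$-value-sparse.

To bound the eigenvalues, condition on the actions of the uniform policy. At the start of a round, the entries $v_i(\alpha)$ are then independent Bernoulli variables with means $p_i$. The report $y_i=1$ changes $p_i$ to $p_i/2$, and $y_i=0$ changes it to $1-p_i$. One of these two numbers is at least $\frac13$. Hence, with probability at least $9^{-k}$ over the actions, a given round starts with all $p_i\ge\frac13$ and has report $y=\mathbf 1$.

On this event, each $u_i(\alpha)$ takes each of the values $\pm1$ with probability in $[\frac16,\frac12]$. Both $\lambda(u_i(\alpha))$ and $v_i'(\alpha)$ then have variance at least $1/144$.

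Products over distinct pairs of independent variables with variances at least $\nu$ have covariance matrix at least $\nu^2I$. Indeed, the products of the centered variables are orthogonal to each other and to all linear terms. The law of total covariance gives $\Sigma_h^U\succeq\sigma I_d$.

**Simulation.** Suppose that a learner as in the theorem exists, and that we are given samples of a noisy $k$-parity. Assign each of the $n$ indices to one of $k$ rows at random. Convert each sample to a $k\times n$ array by placing its $\alpha$-th bit in column $\alpha$ of the assigned row. Fill the other entries with fresh signs.

With probability $k!/k^k$, each row receives one index of the parity. On that event we have independent samples $(z',y')$ with $z'$ uniform and $\mathbb E[y'\mid z']=\frac12\prod_iz_i'(\theta_i)$, for some $\theta\in[n]^k$.

Simulate each round $\ell\le L$ from one new sample. Show $z_i(\alpha)=z_i'(\alpha)$ where $v_i(\alpha)=1$, and show fresh signs elsewhere. After the guess $b$, draw $X$ with mean $\frac12+\frac23m_\ell\,y'\prod_ib_i$. Then discard the sample.

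If some $v_i(\theta_i)=0$, one factor of the parity has been withheld, and $y'$ is unbiased given the learner's view. In all cases,
$$\mathbb E[y'\mid\text{history},z,b]=\tfrac12\prod_iv_i(\theta_i)z_i(\theta_i).$$
Thus $X$ has exactly the required conditional law.

In round $L+1$, use a fair bit. This changes the law of an episode by at most $(1-\gamma)^L\le d^{-c-2}$ in total variation. Run the learner $n$ times independently, stopping each run after $d^c$ steps. There are at most $d^{c+1}$ episodes, so the whole simulation is within $1/d$ of the true interaction.

**Decoding.** By (7), a first guess $b\ne z(\theta)$ has gap at least $m_1(k-1)/2\ge m_1=50\epsilon$. By Markov's inequality, with probability at least $0.9$, the first guess is wrong in at most $20\%$ of all episodes.

There are at least $n$ episodes. With probability $1-o(1)$, for all $i$ and all $\alpha\ne\theta_i$, the initial signs $z_i(\alpha)$ and $z_i(\theta_i)$ differ in more than $45\%$ of them. Then $\theta_i$ is the unique $\alpha$ for which $b_i=z_i(\alpha)$ in at least $80\%$ of first guesses.

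Repeat the row assignment a constant number of times, and check each candidate on $n$ fresh samples. This recovers the parity with probability at least $\frac12$, in time $O(d^{c+2})=O(n^{2c+4})$. That contradicts the choice of $k$. ∎

### B.4 Proof of Lemma 5.1

On the stated event, $r+\phi^\top\widehat w_h$ is within $e$ of $Q_h^\star$ at every reachable state. Each greedy action therefore has gap at most $2e$. Exploration costs at most $HN_1$, and the failure event contributes at most $H$. ∎

### B.5 Proof of Theorem 5.2

If $J\ge2$, blocks $0,\dots,J-2$ contain fewer than $H$ periods. They also contain at least $\frac12(J-2)^2\log_A(9\kappa)$ periods. Hence $(9\kappa)^J\le81\kappa^2\Gamma(H,9\kappa)$, which also holds for $J=1$. This proves the first claim.

Now assume $e_J\le H$, and write $\mathbb E=\mathbb E^U$. Put
$$\alpha_j:=\frac{e_j}{25\sqrt\kappa}=\sqrt\kappa H(9\kappa)^{j/2}\sqrt{\iota/n}.$$

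**Concentration.** Let $h$ lie in block $j$, and put $k=m-1-h$. Then $A^k\le(9\kappa)^j\le n/\iota$. The variable $gY_h$ lies in $[0,2HA^k]$ and has second moment at most $4H^2A^k$. Apply Lemma A.1 with a union bound, and use $\sqrt\kappa\ge2$. With probability at least $1-\delta$,
$$|(\widehat{\mathbb E}-\mathbb E)[gY_h]|\le2.5\alpha_j,\qquad|(\widehat{\mathbb E}-\mathbb E)[g\phi^\top w]|\le1.5\alpha_j,\qquad e_j|(\widehat{\mathbb E}-\mathbb E)g|\le0.5\alpha_j.\tag9$$
These bounds hold for all $h$, all $g\in\mathcal G$ and all arguments in $\mathcal W$. In particular, they apply to the data-dependent vector $\widehat w_m$.

**Induction.** We show that $\|\widehat w_h-w_h^\star\|_1\le e_{j+1}$ throughout block $j$. By the induction hypothesis, $V_{\widehat w_m}$ is within $e_j$ of $V_m^\star$ at reachable states. For $j=0$ there is no terminal error.

Round each $w_i^\star$ toward zero to obtain $\tilde w_i\in\mathcal W$ with $\|\tilde w_i-w_i^\star\|_1\le1/N$.

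Given $(x_h,a_h)$, the mean of $Y_h$ is the value of following $\pi_{w_{h+1}},\dots,\pi_{w_{m-1}}$ and then collecting $V_{w_m}$. Take $w_m=\widehat w_m$. This mean is at most $\phi^\top w_h^\star+e_j$ for every choice of the other arguments. It is at least $\phi^\top w_h^\star-e_j-2H/N$ for the choice $w_i=\tilde w_i$. Since $0\le g\le1$ and $(2H+1)/N\le1.5\alpha_j$,
$$|\widehat T_h(g)-\mathbb E[g\phi^\top\tilde w_h]|\le e_j\mathbb Eg+4\alpha_j.\tag{10}$$
By (2) and (9), it follows that $L_h(\widehat w_h)\le L_h(\tilde w_h)\le6\alpha_j$. Applying (9) again,
$$|\widehat T_h(g)-\mathbb E[g\phi^\top\widehat w_h]|\le e_j\mathbb Eg+8\alpha_j.\tag{11}$$

Let $v=\widehat w_h-\tilde w_h$ and $\Delta=\phi^\top v$. We may assume $v\ne0$. Apply (10) and (11) to the two tests $(\pm\Delta)_+/\|v\|_1$ and add the results. Together with (1), this gives
$$\mathbb E\Delta^2\le2e_j\mathbb E|\Delta|+24\alpha_j\|v\|_1\le(2e_j+24\sqrt\kappa\,\alpha_j)\sqrt{\mathbb E\Delta^2}.$$
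A second use of (1) yields
$$\|\widehat w_h-w_h^\star\|_1\le2\sqrt\kappa\,e_j+24\kappa\alpha_j+1/N\le3\sqrt\kappa\,e_j=e_{j+1}.\qquad∎$$

### B.6 Proof of Theorem 5.3

Write $\mathbb E$ for expectation over a fresh uniform episode, with all fitted functions held fixed. We prove by backward induction that
$$\|\widehat w_h-w_h^\star\|_1\le\omega_h,\qquad\mathbb E(\widehat Q_h-Q_h^\star)^p\le\varepsilon_h^p.\tag{12}$$
This suffices, since $\omega_h\le\eta$. The choice of $n$ ensures that, for all $h$,
$$n\ge288\,p^3H^2(16\kappa)^{2p-2}\iota'/\varepsilon_h^2.\tag{13}$$

Condition on the data used for later periods. Let $f=\phi^\top w_h^\star$, and write $Y=f+\xi+\zeta$, where
$$\xi:=V_{h+1}^\star(x_{h+1})-f,\qquad\zeta:=Y-V_{h+1}^\star(x_{h+1}).$$
Then $\mathbb E[\xi\mid x_h,a_h]=0$ and $|Y-f|\le H$. If $h=H$, then $\zeta=0$. Otherwise, because the next action is uniform,
$$\mathbb E\zeta^p\le\mathbb E\sum_a(\widehat Q_{h+1}-Q_{h+1}^\star)^p(x_{h+1},a)\le A\varepsilon_{h+1}^p=\varepsilon_h^p/2.\tag{14}$$

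**Imputation.** By (14), $\|\mathbb E[\phi(Y-f)]\|_\infty\le\varepsilon_h$. By Lemma A.1(i) and (13), except with probability $(2d+2d^2)e^{-\iota'}$, two things hold:

- $w_h^\star$ is feasible in (3).
- The empirical Gram matrix $\widehat\Sigma$ is entrywise within $1/(2\kappa)$ of $\Sigma_h^U$.

Let $v=w_h^\star-\widehat w_h$. Since $\|\widehat w_h\|_1\le\|w_h^\star\|_1$, Proposition 3.3 applies to $v$, with $I$ the support of $w_h^\star$. Both vectors are feasible, so $\|\widehat\Sigma v\|_\infty\le4\varepsilon_h$. Hence
$$\frac{\|v\|_1^2}{2\kappa}\le v^\top\widehat\Sigma v\le4\varepsilon_h\|v\|_1.$$
This gives $\|v\|_1\le\omega_h$, the first part of (12).

**Correction.** Because $\|v/\omega_h\|_1\le1$, there is a distribution $\nu$ on $[2d]$ with $\phi^\top v/\omega_h=\sum_j\nu_j\tilde\phi_j$. Let $\Delta_i:=q_i-f=\omega_ht_i-\phi^\top v$. Expanding the product gives
$$\Delta_i^{p-1}=\omega_h^{p-1}\sum_{\mathbf j}\nu^{\otimes(p-1)}(\mathbf j)\,P_{\mathbf j}(t_i).\tag{15}$$

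We have $|\Delta_i|\le2\omega_h$ and $|q_i-Y|\le3H$, so all gains lie in $[-B,B]$. By the choice of $t_i$, the mixture gains at most $B/(2\sqrt n)$ in each round. Average the guarantee of Lemma A.2 over $\mathbf j\sim\nu^{\otimes(p-1)}$ and use (15). On the observed episodes,
$$\sum_{i=1}^n\Delta_i^{p-1}(q_i-Y_i)\le\omega_h^{p-1}B\big(\sqrt{2n(p-1)\iota'}+\sqrt n/2\big).$$
The function $q_i$ is determined before episode $i$. By Lemma A.1(i), except with probability $e^{-\iota'}$,
$$\sum_{i=1}^n\mathbb E[\Delta_i^{p-1}(q_i-Y)]\le2\omega_h^{p-1}B\sqrt{2np\iota'}.$$

Now $q_i-Y=\Delta_i-\xi-\zeta$, and $\xi$ has conditional mean zero. Young's inequality gives $\Delta_i^{p-1}\zeta\le\frac{p-1}p\Delta_i^p+\frac1p\zeta^p$. Each summand is therefore at least $(\mathbb E\Delta_i^p-\mathbb E\zeta^p)/p$. By (13) and (14),
$$\frac1n\sum_{i=1}^n\mathbb E\Delta_i^p\le\frac{\varepsilon_h^p}2+6\sqrt2\,p^{3/2}H(16\kappa\varepsilon_h)^{p-1}\sqrt{\frac{\iota'}n}\le\varepsilon_h^p.$$
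By Jensen's inequality, the average of the $q_i$ satisfies the same bound, and clipping cannot increase the error. This proves the second part of (12). The total failure probability is at most $5d^2He^{-\iota'}=\delta$. ∎

### B.7 Proof of Theorem 5.4

For the block-weighted estimator, Theorem 5.2 and the choice of $n$ give $Ne_J\le225n$. If $n\ge N$ or $e_J>H$, then $\mathrm R(N)\le HN\le225Hn$. Otherwise, Lemma 5.1 gives $\mathbb E\,\mathrm R(N)\le452Hn$. Since $|\mathcal W|\le(3dsN\sqrt\kappa H)^s$ and $s\le\kappa$, we have $\iota=O(\kappa H\ln(dHN\kappa))$. Substituting for $n$ proves (4).

For the calibrated estimator, let $\eta_0=(HD/N)^{1/3}$. If $\eta_0>1$, then $\mathrm R(N)\le HN\eta_0$. Otherwise, exploration lasts at most $4HD/\eta_0^2=4N\eta_0$ episodes. Lemma 5.1 and Theorem 5.3 then give $\mathbb E\,\mathrm R(N)\le6HN\eta_0+H$. Substituting for $D$ proves (5). ∎
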